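\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{Unconditional Size Lower Bounds for\\ Recursively Feasible Convex MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question whether Stochastic and Robust Model Predictive Control (MPC) can always combine recursive feasibility, low conservatism and a small convex online problem is answered in the negative.
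We construct linear systems with $n$ states and $O(n)$ linear constraints, which an explicit piecewise affine feedback, started at the origin, satisfies for all disturbances.
Yet every recursively feasible MPC scheme with linear or second-order cone constraints that enforces them at each step either has size $2^{\Omega(n^{1/23})}$ or tolerates only a fraction $2^{-\Omega(n^{1/23})}$ of the disturbance.
The bound holds for any cost, horizon, tightening, first step constraint and offline computation, and it needs no complexity assumption.
On the same systems, $O(n)$ constraints suffice if feasibility may be lost with probability $2^{-\Omega(n^{1/23})}$ per step.
The constraint and disturbance sets of these systems are strongly asymmetric.
For a hypercube disturbance and well centered constraints, we prove a size bound of the same type for schemes that tolerate $98\%$ of the disturbance.
For schemes with semidefinite constraints we obtain superpolynomial bounds at fixed disturbance levels.
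\end{abstract}

\section{Introduction}
An MPC scheme is recursively feasible if feasibility of its online problem at one time implies feasibility at the next. For linear systems with additive disturbances, this is most often achieved by tightening the constraints until a corrected version of the previous plan is feasible after every disturbance \cite{Chisci,Kouvaritakis}. The online problem stays small, but much of the feasible region can be lost.

A second route is to restrict the first step to a robust control invariant set \cite{Korda}. Lorenzen, Allg\"ower, Dabbene and Tempo \cite{Lorenzen,LorenzenTAC} combined the two. Their tightening keeps the plan feasible only with high probability, and a first step constraint takes care of the remaining disturbances. Their aim was a recursively feasible scheme with little conservatism and an online effort close to that of nominal MPC. The scheme has as many variables as nominal MPC, but the number of its inequalities depends on the invariant set.

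A large number of facets is not in itself an obstacle, since auxiliary variables can shorten the description of a polytope exponentially. Affine disturbance feedback \cite{Goulart}, implicit invariant sets \cite{Rakovic,Fiacchini} and deadbeat formulations \cite{Schildbach} all avoid listing facets, and the tightening itself can be optimized offline \cite{Parsi}. One may therefore hope that some formulation always achieves all three goals. Known negative results do not exclude this. They concern a particular policy class \cite{Bertsimas}, or the verification of a given object: checking control invariance of a polytope is coNP-complete \cite{Villanueva}, and stability of linear MPC is undecidable \cite{Lofberg}. We are not aware of an earlier superpolynomial lower bound that applies to all invariant sets of a system and all their lifted descriptions.

The main contribution of this paper is such a bound. We measure conservatism by the factor $\sigma$ by which the disturbance has to be scaled down. Theorem~\ref{thm:main} gives systems with a parameter $T$, which can be as large as $2^{\Omega(n^{1/23})}$, and with the following properties.
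\begin{itemize}
\item At $\sigma=1$, an explicit static feedback started at the origin satisfies the constraints forever.
\item At $\sigma=1$, a problem with $O(n)$ inequalities remains feasible with probability at least $1-(1+\log_2T)/T$ per step.
\item At $\sigma=1/T$, nominal MPC with horizon $T$ and a uniform tightening is recursively feasible.
\item At $\sigma\ge3/T$, every recursively feasible scheme with linear or second-order cone constraints has size $2^{\Omega(n^{1/23})}$.
\end{itemize}
These systems are easy to control. The cost comes from asking for a convex feasible region that is invariant for all disturbances. Their constraint and disturbance sets contain the origin in the interior, but close to the boundary. Theorem~\ref{thm:box} removes this feature, at the price of assuming $\sigma\ge0.98$. Both theorems are asymptotic worst case statements.

We build on the theory of extended formulations \cite{Yannakakis,Fiorini,Gouveia} and on its lower bounds for constraint satisfaction problems \cite{Chan,KMR,LRS}. Proposition~\ref{prop:rect} below is a variant of the argument in \cite{KMR} and uses the decomposition of \cite{GLMWZ,GPW}. We prove it because we need an exponentially small error term. Slightly shifted slack matrices, as in Proposition~\ref{prop:gap}, were studied in \cite{Hrubes}. The new ingredient is a system that forces the error of any small convex description to be incurred repeatedly and to accumulate over exponentially many steps. Its analysis is a hybrid argument in the sense of \cite{GM}.

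Section~\ref{sec:setup} defines the class of schemes. Section~\ref{sec:main} presents the uniform tightening, the tools and the construction, and ends with the main theorem. Section~\ref{sec:box} treats hypercube disturbances, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $[N]=\{1,\dots,N\}$, $\pm[L]=\{\pm1,\dots,\pm L\}$ and $t_+=\max\{t,0\}$. The vector of ones is $\mathbf 1$, and $\mathbf 1\{\cdot\}$ is an indicator. For $\zeta\in\{\pm1\}^N$ and $S\subseteq[N]$, let $\chi_S(\zeta)=\prod_{i\in S}\zeta_i$. Expectations over finite sets are uniform unless stated otherwise. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Problem Setup}\label{sec:setup}
Consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+\sigma B_ww_k,\qquad x_k\in\R^n,
\label{eq:sys}
\end{equation}
where $\sigma\in(0,1]$ is the \emph{disturbance level}. The $w_k$ are independent and identically distributed with zero mean, and the convex hull of their support is a polytope $\W$. The constraints are
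\begin{equation}
(x_k,u_k)\in\Z,\qquad k\ge0,
\label{eq:con}
\end{equation}
with a polytope $\Z$. Both polytopes contain the origin in their interior.

\begin{rem}
The schemes in \cite{Korda,Lorenzen,LorenzenTAC} enforce hard input constraints and conditional chance constraints $\PP\{[H]_jx_{k+1}\le[h]_j\mid x_k\}\ge1-[\varepsilon]_j$. These are linear inequalities in $(x_k,u_k)$. Conversely, \eqref{eq:con} can be written in that form for any $[\varepsilon]_j<1$. Append a delayed copy of $(x_k,u_k)$ to the state and put the chance constraints on the copy, which is not affected by $w_k$. An invariant set of the extended system projects onto one of the original system. Our lower bounds therefore apply to that setting too.
\end{rem}

\subsection*{Receding Horizon Optimization}
\begin{defn}[Convex MPC Scheme]
A \emph{scheme} selects, at the state $x$, an input $u$ and auxiliary variables $y$ with
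\begin{equation}
\mathcal E(x,u,y)=0,\qquad \mathcal L(x,u,y)\succeq0 .
\label{eq:scheme}
\end{equation}
Here $\mathcal E$ and $\mathcal L$ are affine, and $\mathcal L$ takes values in the symmetric matrices of order $M\ge1$. We call $M$ the \emph{size}. The scheme is \emph{linear} if $\mathcal L$ is diagonal, and \emph{second-order} if $\mathcal L$ is block diagonal with blocks of order at most two. Its \emph{feasible region} $\X$ is the set of $x$ for which \eqref{eq:scheme} is solvable. We also call \eqref{eq:scheme} a \emph{lift} of $\X$.
\end{defn}

The cost used for the selection is arbitrary, and neither variables nor equations are counted. A quadratic program with $M$ inequalities is a linear scheme of size $M$. Second-order cone constraints of total dimension $M$ give a second-order scheme of size at most $2M$ \cite{BTN}.

\begin{defn}[Recursive Feasibility]
A scheme is \emph{recursively feasible at level $\sigma$} if $\X\neq\emptyset$ and, for every $x\in\X$, the selected input satisfies
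\begin{equation}
(x,u)\in\Z,\qquad Ax+Bu+\sigma B_w\W\subseteq\X .
\label{eq:rci}
\end{equation}
\end{defn}

This is the usual notion, cf.\ \cite[Def.~2]{LorenzenTAC}. The lower bounds use only that each $x\in\X$ admits \emph{some} $u$ with \eqref{eq:rci}, that is, that $\X$ is robust control invariant. They also cover schemes with an internal state that enters \eqref{eq:scheme} affinely, because this state can be counted as part of $y$.

\section{Main Results}\label{sec:main}

\subsection{Constraint Tightening}
We begin with what a small scheme can achieve. The system has \emph{recovery horizon} $T$ if, for every $w\in\W$, the undisturbed system can be steered from $B_ww$ to the origin in $T$ steps within $\Z$. The following is a version of the familiar superposition argument, cf.\ \cite{Chisci,Schildbach}.

\begin{prop}\label{prop:tight}
If the system has recovery horizon $T$, then the scheme with $u=v_0$ and the constraints
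\begin{gather*}
z_0=x,\qquad z_{l+1}=Az_l+Bv_l,\qquad z_T=0,\\
(z_l,v_l)\in(1-l/T)\,\Z,\qquad l=0,\dots,T-1,
\end{gather*}
is recursively feasible at level $1/T$.
\end{prop}
\begin{proof}
The origin is feasible. Given a feasible plan, put $v_T=0$, and let $(\hat z_l,\hat v_l)\in\Z$ steer $B_ww$ to the origin. By convexity, $(z_{l+1},v_{l+1})+\frac1T(\hat z_l,\hat v_l)\in(1-l/T)\Z$. This is a feasible plan at the next state.
\end{proof}

\subsection{Lifts and Parity Equations}
A \emph{factorization of size $M$} of a finite matrix $G$ is a representation $G(a,b)=\tr(U_aV_b)$ with positive semidefinite matrices of order $M$. It is \emph{linear} or \emph{second-order} if all these matrices have a common block structure of the corresponding kind. Sizes add when matrices are added. A product $g(a)h(b)$ of nonnegative functions has a linear factorization of size one. The next statement is the easy half of the factorization theorem \cite{Yannakakis,Fiorini,Gouveia}.

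\begin{prop}\label{prop:fact}
Let a set have a lift of size $M$. Let $x_a$ be points of the set, and let $h_b$ be affine functions that are nonnegative on it. Then $h_b(x_a)$ has a factorization of the same kind and of size at most $M+1$.
\end{prop}
\begin{proof}
Restrict \eqref{eq:scheme} to the affine hull of its solutions, and restrict each block to its range at a relative interior point. The resulting description is strictly feasible. By conic duality, $h_b=t_b+\tr(V_b\mathcal L)$ on the affine hull, with $t_b\ge0$ and block diagonal $V_b\succeq0$. Evaluate this identity at a solution with $x=x_a$.
\end{proof}

We use the following theorem of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}. There is a constant $\alpha\in(0,1)$ such that, for every large $N$, there is a system $\cG$ of at most $N/\alpha$ equations with the properties below. Each equation $g\in\cG$ prescribes the product of three distinct entries of $\zeta\in\{\pm1\}^N$. We write $i\in g$ for their indices. The number $f(\zeta)$ of violated equations satisfies
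\begin{equation}
f(\zeta)\ge|\cG|/3>0\qquad\text{for all }\zeta .
\label{eq:unsat}
\end{equation}
Moreover, there is $\psi:\{\pm1\}^N\to\R$ with
\begin{equation}
\PE\psi=1,\quad \PE\psi f=0,\quad |\PE\psi\chi_S|\le1,\quad \PE\psi p^2\ge0
\label{eq:psi}
\end{equation}
for all $S$ and all polynomials $p$ of degree at most $\alpha N$. In particular $|\psi|\le2^N$, and $\PE\psi h\ge0$ for every $h\ge0$ that depends on at most $\alpha N$ entries.

From now on $N$ exceeds a sufficiently large absolute constant, and $L\ge N^7$ is a power of two. A \emph{table} is an array $a\in\{\pm1\}^{N\times L}$. We write its entries as $a_i(l)$ and set $a_i(-l)=-a_i(l)$. A \emph{pointer} is a vector $b\in(\pm[L])^N$. Together they select
\[
\zeta(a,b)=(a_1(b_1),\dots,a_N(b_N)).
\]
This vector is uniformly distributed given $a$, and also given $b$. We abbreviate $f(a,b)=f(\zeta(a,b))$ and $\psi(a,b)=\psi(\zeta(a,b))$.

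Let $E_0$ be the set of pairs $(g,p)$ with $g\in\cG$ and $p=(p_i)_{i\in g}\in(\pm[L])^3$, and let $n_0=|E_0|=8|\cG|L^3$. The pairs with the same $g$ form a \emph{cell}. Define
\begin{align*}
\sS(a)&=\{(g,p):\ (a_i(p_i))_{i\in g}\text{ satisfies }g\},\\
\sU(b)&=\{(g,(b_i)_{i\in g}):\ g\in\cG\}.
\end{align*}
Both sets meet every cell, and $\sU(b)$ does so exactly once. Moreover,
\begin{equation}
|\sU(b)\setminus\sS(a)|=f(a,b)\ge1 .
\label{eq:conflict}
\end{equation}

\begin{prop}\label{prop:rect}
For all sets $\mathcal A$ of tables and $\mathcal B$ of pointers,
\[
\PE\big[\mathbf 1\{a\in\mathcal A\}\mathbf 1\{b\in\mathcal B\}\,\psi(a,b)\big]\ge-4\cdot2^{-\alpha N/2}.
\]
\end{prop}
\begin{proof}
We first remove pieces from $\mathcal B$, as long as the remainder $\mathcal B_0$ has probability at least $4^{-N}$. Choose a maximal set $I\subseteq[N]$, possibly empty, for which some $p$ satisfies $\PP\{b_I=p\mid\mathcal B_0\}\ge(2L)^{-|I|/2}$. Remove the piece $\mathcal B'=\mathcal B_0\cap\{b_I=p\}$. This conditional probability is at most $4^N(2L)^{-|I|}$, so $|I|\le4N/\log_2(2L)\le\alpha N/4$. By maximality,
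\begin{equation}
\PP\{b_S=p'\mid\mathcal B'\}\le(2L)^{-|S|/2}
\label{eq:dense}
\end{equation}
for all $S$ disjoint from $I$ and all $p'$.

For each piece, split $\mathcal A$ according to $(a_i(p_i))_{i\in I}$ and discard the parts of probability below $4^{-N}$. Together with the final remainder of $\mathcal B$, the discarded pairs $(a,b)$ have probability at most $(1+2^{N/4})4^{-N}$. Their contribution is at least $-2\cdot2^{-3N/4}$.

Consider a remaining product $\mathcal A'\times\mathcal B'$. On it, $\zeta_I$ equals a constant $\bar\zeta$. For nonempty $S$ disjoint from $I$, the function $P_S(a)=\PE[\chi_S(\zeta(a,b))\mid b\in\mathcal B']$ is a polynomial of degree $|S|$. Its coefficients have absolute sum at most one. By \eqref{eq:dense}, each has modulus at most $2^{|S|}(2L)^{-|S|/2}$. Hence $\|P_S\|_2\le(2/L)^{|S|/4}$. Put $h_S=\PE[P_S\mid\mathcal A']$. H\"older's inequality and the hypercontractive bound $\|P\|_t\le(t-1)^{\deg P/2}\|P\|_2$ \cite[Ch.~9]{ODonnell}, with $t=2N$, give
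\[
|h_S|\le2\|P_S\|_{2N}\le2(8N^2/L)^{|S|/4}\le(2N)^{-|S|}.
\]
Thus $\sum_{|S|>j}|h_S|\le2^{-j}$ for every integer $j\ge0$.

The conditional density of $\zeta$ on $\mathcal A'\times\mathcal B'$ is
\[
2^{|I|}\mathbf 1\{\zeta_I=\bar\zeta\}\Big(1+\sum_Sh_S\chi_S\Big).
\]
Truncate the sum to $|S|\le3\alpha N/4$. The bracket then equals $1-\sum|h_S|+\sum(|h_S|+h_S\chi_S)$. So the truncated density is a sum of nonnegative functions of at most $\alpha N$ entries, and its inner product with $\psi$ is nonnegative. Each omitted term is $h_S$ times a sum of $2^{|I|}$ signed characters. By \eqref{eq:psi}, the omitted terms contribute at least $-2^{\alpha N/4}2^{-\lfloor3\alpha N/4\rfloor}\ge-2\cdot2^{-\alpha N/2}$. Averaging over the products completes the proof.
\end{proof}

For semidefinite lifts we use a consequence of \cite[Thm.~1.8]{LRS}. Let $h\ge0$ on $\{\pm1\}^N$ not be a sum of squares of polynomials of degree at most $t$. Consider the matrix $h(x_S)$, indexed by $x\in\{\pm1\}^L$ and the $N$-element sets $S\subseteq[L]$, where $L\ge2N$. Each of its factorizations has size at least $c_h(L/\log L)^{(t-2)/4}$, where $c_h>0$ does not depend on $L$.

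\begin{prop}\label{prop:gap}
Let $\phi_1,\phi_2$ take values in a common interval of length $2n_0$, and let $\PE\phi_2(a)-\PE\phi_1(b)\ge\eta$ with $\eta\in(0,1]$. Suppose that
\begin{equation}
G(a,b)=f(a,b)+\phi_1(b)-\phi_2(a)
\label{eq:G}
\end{equation}
has a factorization of size $M$. Then:
\begin{enumerate}
\item[(i)] if it is second-order, $M\ge\eta\,2^{\alpha N/2}/(Cn_0^2)$;
\item[(ii)] in general, $M\ge c_{N,\eta}L^{\alpha N/5}/n_0^3$, where $c_{N,\eta}>0$ does not depend on $L$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Since $\zeta(a,b)$ is uniform given either argument, \eqref{eq:psi} yields $\PE\psi G\le-\eta$. Integrating Proposition~\ref{prop:rect} over level sets gives
\begin{equation}
\PE[\psi\, g(a)h(b)]\ge-4\cdot2^{-\alpha N/2}\max_{a,b}g(a)h(b)
\label{eq:rankone}
\end{equation}
for $g,h\ge0$. Now $G$ is a sum of at most $M$ terms $\tr(U_aV_b)$ of order at most two, each with values in $[0,3n_0]$. If a term has order one, or if $\PE U_a$ is singular, then the term is a product $g(a)h(b)$ and \eqref{eq:rankone} applies.

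Otherwise, normalize by a congruence so that $\PE U_a$ is the identity. Then $\tr U_a\le2^{NL+1}$ and $\tr V_b\le3n_0$. Let $\epsilon=2^{-NL-2N-1}$. By \cite{BTN}, there is a polyhedral cone with a linear lift of size $C\log(1/\epsilon)$ that contains all positive semidefinite $2\times2$ matrices, and whose members satisfy $U+\epsilon(\tr U)I\succeq0$. By Proposition~\ref{prop:fact}, the matrix $\tr(U_aV_b)+\epsilon\tr U_a\tr V_b$ has a linear factorization of size $CNL\le Cn_0$. The added part is at most $3n_04^{-N}$. Hence \eqref{eq:rankone} and $|\psi|\le2^N$ give
\[
\PE[\psi\tr(U_aV_b)]\ge-Cn_0^2\,2^{-\alpha N/2}.
\]
Summing over the terms proves (i).

(ii) Apply to each pair $(a_i,b_i)$ a random signed permutation of $\pm[L]$, independently for each $i$. This preserves $\zeta(a,b)$ and maps every fixed table or pointer to a uniform one. By Hoeffding's inequality and a union bound, there are at most $Cn_0^3/\eta^2$ such transformations over which the averages of $\phi_1$ and $\phi_2$ are everywhere within $\eta/4$ of their means.

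Average $G$ over these transformations. Adding a nonnegative function of $a$ and one of $b$ to the result gives $f-\eta/2$. This matrix therefore has a factorization of size $CMn_0^3/\eta^2$. The function $h=f-\eta/2$ is nonnegative and has $\PE\psi h<0$, so it is not a sum of squares of polynomials of degree at most $\alpha N$. Restricting to tables with equal rows and to positive increasing pointers gives the matrix $h(x_S)$. The quoted bound of \cite{LRS} proves (ii).
\end{proof}

\subsection{Construction of the System}\label{sec:constr}
The system stores a load, and each disturbance adds to it. Loads carry labels, and loads with incompatible labels may be cancelled against each other. A new label is always incompatible with an old one, so the load stays bounded. A small convex set cannot certify this incompatibility. A binary clock allows $\ell$ copies of $E_0$ to be reused for $2^\ell$ steps.

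Let $2\le\ell\le N$ and $T=2^\ell$. The binary digits of $r\in\{0,\dots,T-1\}$ are $r_1,\dots,r_\ell$, with $r_1$ the least significant.

\subsubsection*{Labels}
Let $E$ be the disjoint union of $[\ell]\times\{0,1\}$ and of $\ell$ copies $E_1,\dots,E_\ell$ of $E_0$, called \emph{blocks}. The cells of $E$ are the clock cells $\{(j,0),(j,1)\}$ and the cells of the blocks. A \emph{pattern} is a subset of $E_1\cup\dots\cup E_\ell$ that meets every cell of every block. A \emph{label} $Y$ of \emph{time} $r$ is the union of a pattern and $\{(j,r_j):j\in[\ell]\}$.

Let the bit string $\theta$ encode a time $r$, in its first $\ell$ bits, followed by tables $a^1,\dots,a^\ell$ and pointers $b^1,\dots,b^\ell$. The \emph{fresh} label $Y(\theta)$ has time $r$. Its part in block $j$ is $\sS(a^j)$ if $r_j=0$, and $\sU(b^j)$ if $r_j=1$.

Block $j$ is \emph{reset at time $r$} if $r_1=\dots=r_j=1$. A label $Y$ of time $r<T-1$ has a successor $Y^+$ of time $r+1$. It contains the reset blocks entirely and agrees with $Y$ on the other blocks. Labels obtained from fresh ones by one or more such steps are \emph{aged}.

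Both operations are described by short lists of rules. Call $(i,\beta)$ a literal, which holds if $\theta_i=\beta$. For each $e\in E$ there is a nonempty list $\mathcal R_e$ of nonempty sets of literals, such that $e\in Y(\theta)$ if and only if all literals of some $R\in\mathcal R_e$ hold. A clock element needs one rule with one literal. An element $(g,p)$ of block $j$ needs five rules. Four of them require $r_j=0$ and a satisfying triple of table entries. The fifth requires $r_j=1$ and $(b^j_i)_{i\in g}=p$.

Similarly, $e\in Y^+$ if and only if $R\subseteq Y$ for some $R\in\mathcal R_e^+$. For $e\in E_j$ the rules are $\{e\}$ and $\{(1,1),\dots,(j,1)\}$. For $e=(j,\beta)$ they are
\begin{equation}
\begin{gathered}
\{(1,1),\dots,(j-1,1),(j,1-\beta)\},\\
\{(i,0),(j,\beta)\}\quad\text{for }i<j .
\end{gathered}
\label{eq:clock}
\end{equation}

\begin{prop}\label{prop:labels}
For every aged label and every fresh label, there is a cell in which they have no common element.
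\end{prop}
\begin{proof}
If their times differ, take a clock cell. Otherwise let $r$ be the common time, and let the aged label come from a fresh one of time $r'<r$. Let $j$ be the most significant digit in which $r'$ and $r$ differ, so $r'_j=0$ and $r_j=1$. No carry leaves digit $j$ between $r'$ and $r$, so block $j$ has not been reset. The two labels thus have parts $\sS(a)$ and $\sU(b)$ in block $j$, and \eqref{eq:conflict} applies.
\end{proof}

\subsubsection*{Dynamics and Disturbance}
The state is $x=(\omega,q,d)$. The register $\omega=(\mu,\xi)$ has a scalar entry $\mu$ and one entry $\xi_i$ for each bit of $\theta$. The \emph{store} $(q,d)$ consists of the load $q\in\R$ and a vector $d\in\R^E$. One should think of $d_e$ as the amount of load whose label misses $e$. The input is $u=(s,c,q',d')$, where $s,d'\in\R^E$, $q'\in\R$, and $c$ has an entry $c_Q$ for each cell $Q$. The dynamics are
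\begin{equation}
x_{k+1}=(\sigma w_k,\ q'_k,\ d'_k).
\label{eq:dyn}
\end{equation}
The state dimension is $n=\Theta(\ell n_0)$. Put
\[
\tau=\frac1{800\,n^2T^{\ell+3}},\qquad\lambda=1-\frac1{16T},\qquad\hat\mu=\mu+2\tau .
\]
To the literals we attach the affine functions $\delta_{i,0}=\xi_i+\tau$ and $\delta_{i,1}=\mu-\xi_i+\tau$, and we let $\delta_R$ be their sum over a rule $R$. The disturbance set is
\[
\W=\{(\mu,\xi):\ \hat\mu\le1,\ \ \delta_{i,\beta}\ge0\text{ for all }i,\beta\}.
\]
This is a pyramid over a cube. Its apex is $-\tau(2,\mathbf 1)$, and its other vertices are $w(\theta)=(1,\theta)-\tau(2,\mathbf 1)$. At $w(\theta)$ we have $\delta_{i,\beta}=\mathbf 1\{\theta_i\ne\beta\}$, and at the origin $\delta_{i,\beta}=\tau$.

The disturbance is $w=\hat\mu\cdot(1,\theta)-\tau(2,\mathbf 1)$. Here $\theta$ is uniform, and the amplitude $\hat\mu\in[0,1]$ is independent of $\theta$, has mean $2\tau$, and has $0$ and $1$ in its support. Thus $\PE w=0$.

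\subsubsection*{Constraints}
The polytope $\Z$ is defined by $\|(x,u)\|_\infty\le2$ and, for all $e\in E$, $j\in[\ell]$ and cells $Q$,
\begin{subequations}\label{eq:Z}
\begin{align}
s_e&\le d_e+\delta_R(\omega),\qquad R\in\mathcal R_e,\label{eq:Za}\\
c_Q&\le s_e+\tau\qquad\text{if }e\in Q,\label{eq:Zb}\\
q'&\ge\lambda(q+\mu)-\textstyle\sum_Qc_Q-s_{(j,0)}-\tau,\label{eq:Zc}\\
d'_e&\le\textstyle\sum_{e'\in R}s_{e'}+\tau,\qquad R\in\mathcal R^+_e,\label{eq:Zd}\\
q'&\le\lambda(q+\hat\mu),\quad d_e\le q+\tau,\quad-\tau\le q\le1 .\label{eq:Ze}
\end{align}
\end{subequations}
There are $O(n)$ inputs and inequalities, and the origin satisfies all inequalities strictly. Consider the static piecewise affine feedback
\begin{equation}
\begin{aligned}
s_e&=\min\{2,\ d_e+\min\nolimits_{R\in\mathcal R_e}\delta_R(\omega)\},\\
c_Q&=\min\nolimits_{e\in Q}s_e,\\
q'&=\big(\lambda(q+\mu)-\textstyle\sum_Qc_Q-\min_js_{(j,0)}\big)_+,\\
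d'_e&=\min\{q',\ \min\nolimits_{R\in\mathcal R_e^+}\textstyle\sum_{e'\in R}s_{e'}\}.
\end{aligned}
\label{eq:law}
\end{equation}
Let $\mathbb S$ be the set of stores with $0\le d_e\le q\le1$ for all $e$ and $d_{(j,0)}+d_{(j,1)}\ge q$ for all $j$.

\begin{prop}\label{prop:easy}
The system has the following properties.
\begin{enumerate}
\item[(i)] At level $1$ and from $x_0=0$, the feedback \eqref{eq:law} satisfies \eqref{eq:con} for every disturbance sequence in $\W$.
\item[(ii)] The system has recovery horizon $T$.
\item[(iii)] The problem $(x,u)\in\Z$, $(q',d')\in\mathbb S$ is feasible at the origin. At level $1$, after any feasible input, it is feasible at the next state with probability at least $1-(\ell+1)/T$. This also holds conditionally on the amplitude.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\omega\in\W$ and $0\le d_e\le q\le1$ for all $e$. If \eqref{eq:law} yields
\begin{equation}
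\textstyle\sum_Qc_Q\ge\min\{q,\hat\mu\},
\label{eq:cancel}
\end{equation}
then $0\le d'_e\le q'\le\max\{q,\hat\mu\}\le1$, and $(x,u)\in\Z$ by inspection.

Writing $\omega$ as a convex combination of the vertices of $\W$ gives a measure $\pi$ of mass $\hat\mu$ on the strings $\theta$, with $\delta_{i,\beta}(\omega)=\pi\{\theta_i\ne\beta\}$. We view $\pi$ as a measure on fresh labels. By the union bound,
\begin{equation}
\delta_R(\omega)\ge\pi\{e\notin Y\},\qquad R\in\mathcal R_e .
\label{eq:union}
\end{equation}

(i) We show by induction that $0\le d_e\le q\le1$, and that some measure $\nu$ of mass $q$ on aged labels satisfies $d_e\ge\nu\{e\notin Y\}$ for all $e$. This is true at the origin. If it holds at some time, then $s_e\ge(\nu+\pi)\{e\notin Y\}$ by \eqref{eq:union}. Pick a minimizer of $s$ in each cell. By Proposition~\ref{prop:labels}, either every aged label or every fresh label misses one of the picked elements. This proves \eqref{eq:cancel}.

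Labels of time $T-1$ miss every $(j,0)$. Hence $q'$ is at most the mass that $\nu+\pi$ gives to labels of time below $T-1$. Push this part forward under $Y\mapsto Y^+$, and scale it down to a measure $\nu'$ of mass $q'$. For $R\in\mathcal R_e^+$,
\[
\textstyle\sum_{e'\in R}s_{e'}\ge(\nu+\pi)\{R\not\subseteq Y\}\ge\nu'\{e\notin Y\}.
\]
So $d'_e\ge\nu'\{e\notin Y\}$, which closes the induction.

(ii) Start at $(\omega,0,0)$ and let $\nu_0=\pi$. Obtain $\nu_{l+1}$ from $\nu_l$ by deleting the labels of time $T-1$, pushing forward, and multiplying by $\lambda$. At step $l$, use $s_e=\nu_l\{e\notin Y\}$, $c=0$ and $d'_e=\nu_{l+1}\{e\notin Y\}$, and let $q'$ be the mass of $\nu_{l+1}$. The union bounds above give \eqref{eq:Za} and \eqref{eq:Zd}. The deleted mass is at most $s_{(j,0)}$, which gives \eqref{eq:Zc}. The other constraints are immediate, and $\nu_T=0$.

(iii) At the origin $u=0$ is feasible. Now fix $(q,d)\in\mathbb S$ and $\hat\mu$, let $r$ be the random time encoded in $\theta$, and apply \eqref{eq:law}. Then $s_{(j,\beta)}=d_{(j,\beta)}+\hat\mu\mathbf 1\{r_j\ne\beta\}$. The $\ell$ events $d_{(j,r_j)}\ge q/2$ are independent, and each has probability at least $1/2$. At least two of them occur with probability at least $1-(\ell+1)2^{-\ell}$. Each one that occurs gives a cell with $c_Q\ge\min\{q/2,\hat\mu\}$, so \eqref{eq:cancel} follows.

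By \eqref{eq:clock}, a rule for $(j,0)$ and a rule for $(j,1)$ together contain a whole clock cell. The entries of $s$ on a clock cell sum to at least $q+\hat\mu\ge q'$.Hence $d'_{(j,0)}+d'_{(j,1)}\ge q'$, and $(q',d')\in\mathbb S$.
\end{proof}

\subsection{Recursive Feasibility}
We first show that no admissible input can remove much of a load whose label is nearly unambiguous. Put $\tau_1=32T\tau$. A store \emph{shows time $r$} if
\begin{equation}
d_{(j,r_j)}\le\tau_1\binom{r+j}{j},\qquad j\in[\ell].
\label{eq:shows}
\end{equation}
The right-hand sides are at most $\bar\tau=T^\ell\tau_1$. For a pattern $X$, define
\[
\Delta_X(d)=\sum_{e\in X}(d_e)_+,\qquad
\Phi_{r,X}(q,d)=q-(T-r)\Delta_X(d).
\]

\begin{prop}\label{prop:step}
Let $(x,u)\in\Z$, let the store of $x$ show time $r\le T-2$, and let $X$ be a pattern. Assume that either $\omega=0$, or $\omega=\sigma w(\theta)$ where $Y(\theta)$ has time $r$ and pattern $X$. Put $\iota=0$ in the first case and $\iota=1$ in the second. Then $(q',d')$ shows time $r+1$, and
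\begin{equation}
\Phi_{r+1,X'}(q',d')\ge\Phi_{r,X}(q,d)+\iota\sigma-\frac1{4T}
\label{eq:step}
\end{equation}
for every pattern $X'$ that agrees with $X$ on the blocks not reset at time $r$.
\end{prop}
\begin{proof}
In the first case every literal has $\delta_{i,\beta}=\tau$. In the second, every literal that holds has $\delta_{i,\beta}=(1-\sigma)\tau$. All rules have fewer than $n$ literals, so \eqref{eq:Za} gives
\[
s_{(j,r_j)}\le d_{(j,r_j)}+\tau,\qquad s_e\le d_e+(n-1)\tau\quad(e\in X).
\]

By \eqref{eq:clock}, digit $j$ of $r+1$ has a rule contained in $\{(i,r_i):i\le j\}$. By \eqref{eq:Zd} and $(\ell+1)\tau\le\tau_1$, the corresponding entry of $d'$ is at most
\[
\tau_1\sum_{i=0}^j\binom{r+i}{i}=\tau_1\binom{r+1+j}{j}.
\]
So $(q',d')$ shows time $r+1$.

Let $\rho=3n^2\bar\tau$, so that $\rho\le1/(8T^2)$. For $e\in X'$ in a block that is not reset, the rule $\{e\}$ gives $d'_e\le d_e+n\tau$. In a reset block, the other rule gives $d'_e\le\ell(\bar\tau+\tau)+\tau\le3n\bar\tau$. Therefore
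\begin{equation}
\Delta_{X'}(d')\le\Delta_X(d)+\rho .
\label{eq:s1}
\end{equation}

Next, apply \eqref{eq:Zb} with an element of $X$ or an element $(j,r_j)$ in each cell. This gives $\sum_Qc_Q\le\Delta_X(d)+2n^2\bar\tau$. Some digit $r_j$ is zero, and for this $j$ we have $s_{(j,0)}\le2\bar\tau$. Also $\mu\ge\iota\sigma-2\tau$, and $q+\mu\le2$ implies $\lambda(q+\mu)\ge q+\mu-1/(8T)$. Thus \eqref{eq:Zc} yields
\begin{equation}
q'\ge q+\iota\sigma-\Delta_X(d)-\rho-\frac1{8T}.
\label{eq:s2}
\end{equation}
Subtracting $T-r-1$ times \eqref{eq:s1} from \eqref{eq:s2} proves \eqref{eq:step}.
\end{proof}

The next proposition is the central step. An invariant set can keep the load bounded only if, at some time, it distinguishes the sets $\sS(a)$ from the sets $\sU(b)$.

\begin{prop}\label{prop:hybrid}
Let a scheme of size $M$ be recursively feasible at a level $\sigma\ge3/T$. Then some matrix \eqref{eq:G} satisfies the hypotheses of Proposition~\ref{prop:gap} with $\eta=1/(8T^2)$ and with a factorization of size at most $M+7n$. The factorization is second-order if the scheme is.
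\end{prop}
\begin{proof}
Call a store \emph{ready} if $(\sigma w,q,d)\in\X$ for all $w\in\W$. By \eqref{eq:rci} and \eqref{eq:dyn}, every state in $\X$ has an admissible input for which $(q',d')$ is ready. Let $P_r$ be the set of stores that show time $r$ and satisfy $(0,q,d)\in\X$. Put
\[
V_r(X)=\sup\nolimits_{P_r}\Phi_{r,X}.
\]
By \eqref{eq:Ze}, $V_r\le1$. Let $X^r$ be the pattern of a fresh label of time $r$ with independent uniform tables and pointers.

\emph{Start.} From any state in $\X$, apply such inputs with $w=0$. After the first step, \eqref{eq:Ze} gives $q'\le\lambda(q+2\tau)$. This recursion has the fixed point $\tau_1-2\tau$. We therefore reach a ready store with $q\ge-\tau$ and $d_e\le\tau_1$ for all $e$. It shows time $0$, and it has $\Phi_{0,X}\ge-\tau-Tn\tau_1\ge-1/(4T)$ for every pattern $X$. Apply a disturbance whose label has time $0$ and pattern $X^0$. Proposition~\ref{prop:step} gives $P_1\ne\emptyset$ and
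\begin{equation}
\PE V_1(X^0)\ge\sigma-\frac1{2T}.
\label{eq:h1}
\end{equation}

\emph{Two further steps.} Let $r$ be even with $2\le r\le T-2$, and let $j\ge2$ be the position of its lowest nonzero digit. Digit $j$ of $r-2$ is zero, and the higher digits of $r-2$ and $r$ agree. The blocks reset at time $r-1$ are $1,\dots,j-1$.

Obtain $\tilde X^r$ from $X^{r-2}$ by replacing its part $\sS(a^j)$ in block $j$ by an independent $\sU(b^j)$. We can couple $\tilde X^r$ and $X^r$ so that they agree on the blocks $j,\dots,\ell$.

Take any store in $P_{r-1}$. One step with an empty register leads to a ready store. Now apply a disturbance whose label has time $r$ and pattern $X^r$. The following step leads to a store in $P_{r+1}$. Two applications of Proposition~\ref{prop:step} give
\begin{equation}
\PE V_{r+1}(X^r)\ge\PE V_{r-1}(\tilde X^r)+\sigma-\frac1{2T}.
\label{eq:h2}
\end{equation}

\emph{A distinguishing time.} Suppose that
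\begin{equation}
\PE V_{r-1}(X^{r-2})-\PE V_{r-1}(\tilde X^r)<\frac1{2T}
\label{eq:h3}
\end{equation}
for all these $r$. Summing \eqref{eq:h1}--\eqref{eq:h3} gives
\[
\PE V_{T-1}(X^{T-2})>\frac T2\Big(\sigma-\frac1T\Big)\ge1,
\]
which is impossible. So \eqref{eq:h3} fails for some $r$. The two patterns in \eqref{eq:h3} have a common part $X^\circ$ outside block $j$. Fix a value of $X^\circ$ for which the conditional difference is at least $1/(2T)$.

\emph{The factorization.} Let $K$ be the set of pairs $(q,y)$ with $y\in[0,2]^E$ and $y\ge d$ for some $(q,d)\in P_{r-1}$. It has a lift of size at most $M+4n$, of the same kind as the scheme. On $K$ define the linear function
\[
t=\frac{q}{T-r+1}-\sum_{e\in X^\circ}y_e .
\]
For $X\subseteq E_j$ let $\phi(X)=\frac12\sup_K(t-\sum_{e\in X}y_e)$. The supremum can be restricted to $y=d_+$. Hence
\[
2(T-r+1)\,\phi(X)=V_{r-1}(X^\circ\cup X)
\]
for $X=\sS(a)$ and $X=\sU(b)$. It follows that $\PE\phi(\sS(a))-\PE\phi(\sU(b))\ge2\eta$.

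Put $\phi_1(b)=\phi(\sU(b))$. For each table $a$, choose a point of $K$ whose values $t^a,y^a$ satisfy
\[
\phi_2(a):=\tfrac12\Big(t^a-\sum_{e\in\sS(a)}y^a_e\Big)\ge\phi(\sS(a))-\eta .
\]
Both functions take values in $[\phi(\emptyset)-2n_0,\phi(\emptyset)]$, and $\PE\phi_2-\PE\phi_1\ge\eta$. By \eqref{eq:conflict}, the matrix \eqref{eq:G} satisfies
\begin{align*}
2G(a,b)={}&\Big(2\phi_1(b)-t^a+\sum_{e\in\sU(b)}y_e^a\Big)\\
&+\sum_{e\in\sU(b)\setminus\sS(a)}(2-y^a_e)+\sum_{e\in\sS(a)\setminus\sU(b)}y_e^a .
\end{align*}
The bracket is an affine function indexed by $b$, nonnegative on $K$, evaluated at a point indexed by $a$. By Proposition~\ref{prop:fact} it has a factorization of size at most $M+4n+1$. Each of the other two sums consists of $n_0$ products of a nonnegative function of $a$ and one of $b$. The total size is at most $M+7n$.
\end{proof}

\subsection{Resulting Lower Bound}
\begin{thm}\label{thm:main}
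There is an absolute constant $\gamma>0$ with the following property. Let $N$ be sufficiently large and let $T=2^\ell$ with $2\le\ell\le N$. Then there is a system \eqref{eq:sys}, \eqref{eq:con} with $n\le CN^{23}$ states, $O(n)$ inputs, and $O(n)$ facets in $\Z$ and $\W$, such that:
\begin{enumerate}
\item[(a)] At level $1$, the feedback \eqref{eq:law} started at the origin satisfies the constraints for all disturbances.
\item[(b)] At level $1$, a linear scheme of size $O(n)$ enforces the constraints whenever it is feasible, and remains feasible with probability at least $1-(\ell+1)/T$ per step.
\item[(c)] At level $1/T$, a linear scheme of size $O(nT)$ is recursively feasible.
\item[(d)] Every second-order scheme that is recursively feasible at a level $\sigma\ge3/T$ has size at least $2^{\gamma N}/T^2$.
\end{enumerate}
In particular, for $\ell=\lfloor\gamma N/3\rfloor$, every recursively feasible second-order scheme has size at least $2^{\Omega(n^{1/23})}$ or level at most $2^{-\Omega(n^{1/23})}$.

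Furthermore, for every fixed $T=2^\ell\ge4$ and $\kappa\ge1$, there are systems with arbitrarily large $n$, with $O(n)$ inputs and facets, and with properties (a)--(c), for which every scheme \eqref{eq:scheme} that is recursively feasible at a level $\sigma\ge3/T$ has size at least $n^\kappa$.
\end{thm}
\begin{proof}
Take the system of Section~\ref{sec:constr} with $N^7\le L<2N^7$, so that $n=\Theta(\ell n_0)\le CN^{23}$. Propositions~\ref{prop:easy} and~\ref{prop:tight} give (a)--(c). Propositions~\ref{prop:hybrid} and~\ref{prop:gap}(i) give
\[
8nM\ge M+7n\ge\frac{2^{\alpha N/2}}{CT^2n^2}.
\]
This implies (d) with $\gamma=\alpha/3$ for large $N$.

For the last claim, fix a large $N\ge\ell$ with $\alpha N/5>3\kappa+9$ and let $L\to\infty$. Then $n$ and $n_0$ are of order $L^3$, and Propositions~\ref{prop:hybrid} and~\ref{prop:gap}(ii) give $M\ge n^\kappa$ for large $L$.
\end{proof}

\begin{rem}
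Part (d) holds for every second-order lift of every nonempty robust control invariant set, not only of the maximal one. It therefore applies to the first step constraint of \cite{Lorenzen} whenever that set is nonempty, and to each of its invariant inner approximations. For fixed $T$, parts (c) and (d) show that no second-order scheme of polynomial size improves the worst case guarantee of Proposition~\ref{prop:tight} by a factor of three.
\end{rem}

\begin{rem}
The theorem does not cover nonconvex formulations, or schemes that bound only the unconditional probability of violating \eqref{eq:con}. Nor does it cover schemes that remain feasible only from a subset of their feasible region. By (a), such a weaker guarantee can be cheap.
\end{rem}

\section{Example with a Hypercube Disturbance}\label{sec:box}
In Theorem~\ref{thm:main}, the origin is within $O(\tau)$ of the boundaries of $\Z$ and $\W$. The following example shows that large size is also unavoidable for a symmetric disturbance and well centered constraints, if little conservatism is allowed. Let $\mathbb B_\infty$ denote the unit ball of the maximum norm.

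\begin{thm}\label{thm:box}
For arbitrarily large $n$ there is a system with $n$ states, $O(n)$ inputs and facets, nilpotent $A$, $\W=\mathbb B_\infty$ and $\frac16\mathbb B_\infty\subseteq\Z\subseteq\mathbb B_\infty$, with the following properties. At level $1$, an explicit piecewise affine feedback started at the origin satisfies the constraints for all disturbances. Every second-order scheme that is recursively feasible at a level $\sigma\ge0.98$ has size $2^{\Omega(n^{1/22})}$.
\end{thm}
\begin{proof}
Let $N^7\le L<2N^7$. Let $h_1,\dots,h_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix, and put $h_{-l}=-h_l$. The state consists of registers $\bar a,\xi\in\R^{N\times L}$ and vectors $d^1,d^2\in\R^{E_0}$, so $n\le CN^{22}$. The input is $(d',c)\in\R^{E_0}\times\R^{\cG}$. The dynamics are
\[
(\bar a,\xi)_{k+1}=\sigma w_k,\qquad d^1_{k+1}=d'_k,\qquad d^2_{k+1}=d^1_k ,
\]
with $w_k$ uniform on $\mathbb B_\infty$.

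The register entries are constrained to $[-1,1]$, and all other entries to $[0,1]$. As before, $\bar a_i(-l)=-\bar a_i(l)$. For every $(g,p)\in E_0$ and every sign triple $(\zeta_i)_{i\in g}$ that satisfies $g$, we also require
\begin{subequations}
\begin{align}
d'_{(g,p)}&\le\textstyle\frac12\sum_{i\in g}\big(1-\zeta_i\bar a_i(p_i)\big),\label{eq:Ba}\\
c_g&\le d^2_{(g,p)}+4\textstyle\sum_{i\in g}\big(1-h_{p_i}^\top\xi_i/L\big),\label{eq:Bb}\\
\textstyle\sum_gc_g&\ge|\cG|/3 .\label{eq:Bc}
\end{align}
\end{subequations}
Move the origin to the point with empty registers and all other entries equal to $1/2$. This preserves the dynamics, and the inclusions for $\Z$ follow by inspection. We continue to use the unshifted coordinates.

\emph{The feedback.} Choose each $d'_e\le1$ and $c_g\le1$ as large as \eqref{eq:Ba} and \eqref{eq:Bb} allow. These values are nonnegative, so only \eqref{eq:Bc} needs to be checked. If $a$ is a random table with mean $\bar a$, the union bound gives $d'_e\ge\PP\{e\notin\sS(a)\}$. By \eqref{eq:unsat} and \eqref{eq:conflict}, $\sum_{e\in\sU(b)}d'_e\ge|\cG|/3$ for every pointer $b$. The same holds for the initial value $\mathbf 1/2$, and hence for $d^2$ at all times.

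By Parseval's identity, for each $i$ at most one $p_i\in\pm[L]$ has $h_{p_i}^\top\xi_i/L>3/4$. Call it $b_i$, and choose $b_i$ arbitrarily if there is none. For $(g,p)\notin\sU(b)$ the right-hand side of \eqref{eq:Bb} is at least one. So $\sum_gc_g\ge\sum_{e\in\sU(b)}d^2_e\ge|\cG|/3$.

\emph{The lower bound.} Let $\X$ be the feasible region of a second-order scheme of size $M$ that is recursively feasible at a level $\sigma\ge0.98$. For each table $a$, some state in $\X$ has $\bar a=\sigma a$. By \eqref{eq:Ba}, its successors have a vector $d^1=y^a\in[0,1]^{E_0}$ with $y^a_e\le0.03$ for $e\in\sS(a)$.

Next, take any state in $\X$ and any pointer $b$. Some successor lies in $\X$ and has $\xi_i=\sigma h_{b_i}$ for all $i$. Applying \eqref{eq:Bb} and \eqref{eq:Bc} to this successor shows that $\sum_{e\in\sU(b)}(d^1_e-0.09)\ge0$ on all of $\X$. Now
\begin{align*}
f(a,b)-0.06|\cG|={}&\sum_{e\in\sU(b)}(y^a_e-0.09)\\
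&+\sum_{e\in\sU(b)}\big(\mathbf 1\{e\notin\sS(a)\}+0.03-y^a_e\big).
\end{align*}
By Proposition~\ref{prop:fact}, the first sum has a second-order factorization of size at most $M+1$. The second has a linear one of size $n_0$. Proposition~\ref{prop:gap}(i), with $\phi_1=0$ and $\phi_2=0.06|\cG|$, gives $M\ge2^{\Omega(N)}$.
\end{proof}

\section{Conclusions and Further Work}\label{sec:concl}
For general constrained linear systems, recursive feasibility, low conservatism and a convex online problem of polynomial size cannot be achieved together, however much is computed offline. The observation in \cite{Lorenzen}, that much is gained by requiring feasibility only for most disturbances, holds in an extreme form on our systems. On the same systems, no small first step constraint can turn this gain into a guarantee.

The systems are worst case constructions, and we have not optimized the exponents. For symmetric disturbance sets we proved only a constant loss in the disturbance level, and we do not know whether the loss can be unbounded. For semidefinite schemes we proved only superpolynomial size.

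On the design side, the results point to certificates that do not rely on an invariant convex feasible region. The proof that \eqref{eq:law} is safe is short and uses monotonicity. It would be useful to know for which system classes such arguments can be found systematically.

\begin{thebibliography}{99}
\bibitem{Chisci} L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, 2001.
\bibitem{Kouvaritakis} B.~Kouvaritakis, M.~Cannon, S.~V. Rakovi\'c, and Q.~Cheng, ``Explicit use of probabilistic distributions in linear predictive control,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{Korda} M.~Korda, R.~Gondhalekar, J.~Cigler, and F.~Oldewurtel, ``Strongly feasible stochastic model predictive control,'' in \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{Lorenzen} M.~Lorenzen, F.~Allg\"ower, F.~Dabbene, and R.~Tempo, ``An improved constraint-tightening approach for stochastic MPC,'' arXiv:1409.8183, 2014.
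\bibitem{LorenzenTAC} M.~Lorenzen, F.~Dabbene, R.~Tempo, and F.~Allg\"ower, ``Constraint-tightening and stability in stochastic model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017; arXiv:1511.03488.
\bibitem{Goulart} P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, 2006.
\bibitem{Rakovic} S.~V. Rakovi\'c, E.~C. Kerrigan, D.~Q. Mayne, and K.~I. Kouramas, ``Optimized robust control invariance for linear discrete-time systems: theoretical foundations,'' \emph{Automatica}, vol.~43, 2007.
\bibitem{Fiacchini} M.~Fiacchini and M.~Alamir, ``Computing control invariant sets is easy,'' arXiv:1708.04797, 2017.
\bibitem{Schildbach} G.~Schildbach, ``Robust MPC for large-scale linear systems,'' arXiv:2510.01794, 2025.
\bibitem{Parsi} A.~Parsi, M.~Bartos, A.~Srivastava, S.~Gros, and R.~S. Smith, ``Once upon a time step: a closed-loop approach to robust MPC design,'' arXiv:2303.11021, 2023.
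\bibitem{Bertsimas} D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Math. Program.}, vol.~134, 2012.
\bibitem{Villanueva} M.~E. Villanueva and B.~Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.
\bibitem{Lofberg} J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{Yannakakis} M.~Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{Fiorini} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf, ``Exponential lower bounds for polytopes in combinatorial optimization,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{Gouveia} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, ``Lifts of convex sets and cone factorizations,'' \emph{Math. Oper. Res.}, vol.~38, 2013.
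\bibitem{Chan} S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer, ``Approximate constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, vol.~63, 2016.
\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra, ``Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. ACM STOC}, 2015; arXiv:1411.6317.
\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{Hrubes} P.~Hrube\v{s}, ``On $\epsilon$-sensitive monotone computations,'' \emph{Comput. Complexity}, vol.~29, 2020.
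\bibitem{GM} S.~Goldwasser and S.~Micali, ``Probabilistic encryption,'' \emph{J. Comput. Syst. Sci.}, vol.~28, 1984.
\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol.~26, 2001.
\bibitem{Grigoriev} D.~Grigoriev, ``Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity,'' \emph{Theor. Comput. Sci.}, vol.~259, 2001.
\bibitem{Schoenebeck} G.~Schoenebeck, ``Linear level Lasserre lower bounds for certain $k$-CSPs,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
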